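# Sample-Mean Optimization with Two or More Stages per Iteration: Lower Bounds and Optimal Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage algorithms for simulation optimization, such as TSSO and its extension eTSSO, add one design point per iteration, simulate in two batches, and report the lowest sample mean. The sampling condition used to make this report converge with probability one requires more than order $k\log k$ replications in $k$ iterations. We determine how many replications are needed with any fixed number $s$ of batches per iteration.

For a known noise law with finite variance and a mildly regular lower tail, we define a function $\Psi_\varepsilon$ from the tails of its sample means. Each batch composes this function once more. On Hölder objectives, and for nondecreasing $b_k$, a budget $O(kb_k)$ can make the report track the best sampled point under every search rule if and only if $\sum_k b_k/\Psi_\varepsilon^{\circ s}(b_k)<\infty$ for all small $\varepsilon$. For Gaussian noise, this means that $b_k$ outgrows the $s$-fold iterated logarithm of $k$. For a lower tail of order $t^{-p}$ with $p>2$, it means that $\sum_k b_k^{1-p^s}<\infty$.

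For Gaussian noise with known variances we also find the exact constant. Under random search from a density bounded away from zero, the optimal two-batch budget is $(H+o(1))\,k\log\log k$ whenever $H$, the mean of $2\sigma^2/(f-\min f)^2$ under that density, is finite. In this setting, no procedure whose budget per iteration is nondecreasing can achieve even order $k\log k$.

**Keywords:** Simulation optimization; Two-stage sequential optimization; Budget allocation; Lower bounds; Almost sure convergence

## 1 Introduction and Motivation

Many systems can be assessed only by running a stochastic simulator. An optimizer must then divide its runs between new inputs and replications at inputs it has already tried. Replication matters most when the optimizer reports the input with the lowest sample mean. Each new input is another chance for a run of favorable errors, and one such run corrupts the report. We ask how much replication is needed for the report made after every iteration to converge with probability one (w.p.1).

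Two groups of methods bear on this question.

1. *Scheduled methods* prescribe sample sizes. With equal allocation and light tails, the number of replications per point must outgrow the logarithm of the number of points (Chia and Glynn, 2013). Growing sample sizes also underlie the convergence results of Andradóttir and Prudius (2010), who first screen new points, and of Meng et al. (2022). See Zhou and Spall (2026) for recent almost sure results on noisy random search.
2. *Fully sequential methods* decide again after every replication. In large-scale ranking and selection, they can keep a positive probability of correct selection with a budget linear in the number of alternatives (Li et al., 2025).

The TSSO algorithm of Quan et al. (2013) lies between these groups. Each iteration has a search stage, which simulates one new point, and an evaluation stage, which distributes further replications by Optimal Computing Budget Allocation (OCBA; Chen et al., 2000). Pedrielli et al. (2020) showed that the budget per iteration strongly affects its performance. Their algorithm eTSSO makes that budget random and adaptive. Their convergence analysis, however, uses a scheduled condition, under which all $k$ points have more than order $\log k$ replications. It gives no credit for the fact that the second stage sees the output of the first.

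We determine what that information is worth. Our results cover any fixed number $s$ of batches per iteration. The upper bounds assume a Hölder objective and a known noise model.

- **A composition law.** For finite-variance noise with a regular lower tail, Theorem 1 characterizes the budgets that can secure convergence under every search rule. The critical average budget is the $s$-fold iterated logarithm of $k$ for Gaussian noise. It is $k^{1/(p^s-1)}$ for a lower tail of order $t^{-p}$, $p>2$.
- **An exact constant.** For Gaussian noise, Theorem 2 gives upper and lower bounds along the realized design, for any search rule. They match for random search from a density bounded away from zero.
- **Two obstacles in eTSSO.** For Gaussian noise and a search that concentrates near the optimum, either a nondecreasing budget per iteration or a fixed first batch removes the saving from the second stage (Proposition 1).

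Iterated logarithms are a known price of limited adaptivity. They appear, up to constant factors, in noisy decision trees (Goyal and Saks, 2010) and in best-arm identification with bounded rewards (Agarwal et al., 2017), which is the closest precedent for our Gaussian order. Multistage tests (Lorden, 1983; Xing and Fellouris, 2023) exploit the same idea of a large batch that is seldom needed. For $s=1$, our criterion is a complete convergence condition in the tradition of Hsu and Robbins (1947) and Baum and Katz (1965). To our knowledge, the general law, the exponent $1/(p^s-1)$ and the exact constant for $s\ge2$ are new.

Our main lower bounds concern the reported *value*. They do not cover methods that pool neighboring outputs (Kiatsupaibul et al., 2018) or report a kriging quantile, such as that of Wang et al. (2026), whose regret bound is optimized by logarithmic replication. For Gaussian noise and fixed designs, Corollary 3 extends the lower bound to any reporting rule with a uniform selection guarantee.

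Section 2 describes the model, and Section 3 gives the allocation rules. Section 4 states the results, Section 5 compares the resulting budgets, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background: two-stage optimization and sample-mean tails

Let $f$ be continuous on $\mathbb X=[0,1]^d$. Write $f^*=\min f$ and $\Delta=f-f^*$. A replication at $x$ returns
$$f(x)+\sigma(x)\xi .$$
The function $\sigma$ is continuous, with values in $[\sigma_-,\sigma_+]\subset(0,\infty)$. The standardized errors $\xi$ are independent copies of a random variable with mean $0$ and variance $1$.

### 2.1 Procedures with $s$ batches

At iteration $k$ of an *$s$-batch procedure*, a *search rule* chooses a point $x_k\notin\{x_1,\dots,x_{k-1}\}$. An *allocation rule* then runs $s$ batches in succession. A batch is a finite, possibly empty, list of replications at $x_1,\dots,x_k$, fixed before any of its outputs is seen. The first batch includes at least one replication at $x_k$.

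Every decision may depend on all earlier outputs and on independent randomization. An initial design is covered by fixing the first few choices. TSSO and eTSSO have $s=2$.

Let $B_k$ be the number of replications in iteration $k$, and let $W_k=B_1+\dots+B_k$. After iteration $k$, let $V_k$ be the lowest sample mean and let $X_k^*$ be a design point attaining it. Put $f_k^*=\min_{i\le k}f(x_i)$. The procedure *tracks* if
$$V_k-f_k^*\to0\quad\text{and}\quad f(X_k^*)-f_k^*\to0\qquad\text{w.p.1}.\tag{1}$$
These are the two limits in the proof of Theorem 1 of Pedrielli et al. (2020). If the design is dense and the minimizer $x^*$ is unique, they give $V_k\to f^*$ and $X_k^*\to x^*$. Tracking always implies $\liminf V_k\ge f^*$.

To obtain (1) for Gaussian noise, Assumption 1 of that paper gives every point at least $r_k$ replications by iteration $k$, where $r_k$ is nondecreasing and
$$\sum_k k\,e^{-\kappa r_k}<\infty\quad\text{for all }\kappa>0 .$$
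The $k$-th partial sum is at least $k^2e^{-\kappa r_k}/2$. Hence this condition is equivalent to $r_k/\log k\to\infty$, and it forces $W_k/(k\log k)\to\infty$. Assumption 2 of that paper also requires $B_k$ to be nondecreasing. We use none of its theorems.

### 2.2 The tail map

Fix $\varepsilon_0>0$ with $P(\xi\le-\varepsilon_0)>0$. For $0<\varepsilon\le\varepsilon_0$, integers $n\ge1$ and real $u\ge1$, define
$$q_\varepsilon(n)=P(\xi_1+\dots+\xi_n\le-\varepsilon n),\qquad \pi_\varepsilon(u)=\sup_{n\ge u}q_\varepsilon(n),\qquad \Psi_\varepsilon(u)=\frac{u}{\pi_\varepsilon(u)} .$$
Chebyshev's inequality gives $0<\pi_\varepsilon(u)\le\min\{1,1/(\varepsilon^2u)\}$.

For $b\ge1$, set $u_1=b$ and $u_{j+1}=\Psi_\varepsilon(u_j)$, and let
$$\phi_\varepsilon(b)=\frac{b}{\Psi_\varepsilon^{\circ s}(b)}=\prod_{j=1}^s\pi_\varepsilon(u_j).\tag{2}$$
This function is positive and nonincreasing in $b$.

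To see its role, suppose that batch $j$ has size $u_j$ and is run only if all earlier batches were misleadingly low. It is then run with probability at most $b/u_j$, so its expected cost is at most $b$. All $s$ batches mislead with probability at most $\phi_\varepsilon(b)$.

## 3 A Screening Algorithm

The algorithm keeps a sparse set of accurately simulated points and uses them to predict $f(x_k)$. It continues to simulate $x_k$ only while the sample mean there is too far below the prediction. Stopping when a sample mean crosses a level is the mechanism identified by Li et al. (2025). Here the level can be checked only $s$ times.

Let $\lambda_k=\lceil\log(k+2)\rceil$. At iteration $k$, partition $\mathbb X$ into dyadic cubes of side $2^{-\lceil\log_2\lambda_k\rceil}$, with successive partitions nested. A design point is a *reference point* if it is the oldest one in its cube, or if it was introduced at an iteration $i\geq2$ with $\lambda_i>\lambda_{i-1}$. Reference points remain so forever. Every design point eventually becomes one, because the design points are distinct.

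Let $\hat f_k$ be the sample mean at the oldest point in the cube of $x_k$. Let $\hat v_k$ be the lowest sample mean among reference points, and put $\hat\Delta_k=\hat f_k-\hat v_k\geq0$.

> **Algorithm 1** (iteration $k$, after any search rule has chosen $x_k$).
>
> **Maintenance.** If $x_k$ is a reference point, run one batch that tops up every reference point to $\lambda_k^{d+4}$ replications. End the iteration.
>
> **Screening.** Otherwise set the level $\ell_k=\hat f_k-t_k$. Run up to $s$ batches, all at $x_k$. End the iteration as soon as a batch leaves the sample mean at $x_k$ at or above $\ell_k$.

There are two variants, which differ in the tolerance $t_k$ and in the batch sizes.

**Tail-driven allocation.** This variant uses the law of $\xi$, the bound $\sigma_+$, a target sequence $b_k\ge1$, and a sequence $\varepsilon_k\downarrow0$. Set $t_k=3\sigma_+\varepsilon_k$. Form $u_1,\dots,u_s$ from $b=b_k$ and $\varepsilon=\varepsilon_k$, and put $\tilde u_j=\min\{u_j,k^{2/3}b_k\}$.

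Let $D_j$ be the sum of $\ell_k-y$ over the outputs $y$ of the first $j$ batches, with $D_0=0$. If batch $j$ is run, its size is
$$n_j=\left\lceil\tilde u_j+\frac{D_{j-1}}{\sigma_+\varepsilon_k}\right\rceil.\tag{3}$$
The second term dilutes any large negative error already observed.

**Gap-driven allocation.** This variant is for Gaussian noise with known $\sigma(\cdot)$. Define $L_0(k)=k$ and $L_{j+1}(k)=\max\{1,\log L_j(k)\}$. Call a sequence $\eta_k\in(0,1]$ *admissible* if $\eta_k\to0$ and $\eta_k\ge1/\log\lambda_k$ for large $k$.

Given such a sequence, set $t_k=(1-\eta_k)\hat\Delta_k+\eta_k^2$. If batch $j$ is run, it brings the total number of replications at $x_k$ to
$$\nu_j=\left\lceil(1+\eta_k)\,\frac{2\sigma^2(x_k)}{t_k^2}\,L_{s+1-j}(k)\right\rceil.\tag{4}$$
The factor $\sigma^2/t_k^2$ resembles the OCBA ratio. It uses a predicted gap, however, and is applied before the first replication at $x_k$.

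## 4 Asymptotic behavior of the optimal budget

The analysis has three parts.

- Part 1 bounds the trade-off between cost and error within one iteration (Lemmas 1 and 2) and reduces tracking to successful screening (Lemma 3).
- Part 2 combines these facts into the composition law (Theorem 1).
- Part 3 sharpens the Gaussian case by a change of measure (Lemma 4 and Theorem 2) and then examines the restrictions of eTSSO.

### 4.1 Notation and Terminology

Let $\mathcal F_k$ be the information available when the first batch of iteration $k$ has been chosen but not yet observed. Write $P_k$ and $E_k$ for conditioning on $\mathcal F_k$. Let $N_k\le B_k$ be the number of replications at $x_k$ during iteration $k$. We write $a\wedge b=\min\{a,b\}$, and we use $\asymp$ for equality up to positive constant factors.

**Definition 1** (Concentration). For $\gamma>0$, let
$$\rho(\gamma)=\liminf_{k\to\infty}\frac1k\,\#\{i\le k:\Delta(x_i)\le\gamma\}.$$
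The search *concentrates* if $\inf_{\gamma>0}\rho(\gamma)>0$.

For example, the search concentrates if $x_k$ tends to a minimizer along a set of iterations of positive lower density.

### 4.2 Main Results

Each result below states which of the following assumptions it needs.

**Assumption A.** There is $C_0$ such that $E[|\xi|;\,\xi\le-t]\le C_0\,t\,P(\xi\le-t)$ for all large $t$.

This holds for noise that is bounded below, and for Gaussian, exponential, Weibull, lognormal and power lower tails. It excludes tails with very long gaps.

**Assumption B.** The function $f$ is Hölder continuous with some exponent $\alpha\in(0,1]$.

Algorithm 1 uses neither the exponent nor the Hölder constant.

The first lemma says that a smaller sample cannot be much safer than a larger one.

**Lemma 1.** *Under Assumption A, for every $\varepsilon\in(0,\varepsilon_0]$ and $M\ge1$ there are $\varepsilon'\in(0,\varepsilon_0]$ and $C\ge1$ such that $q_\varepsilon(m)\le Cq_{\varepsilon'}(n)$ whenever $n\le Mm$.*

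The next lemma applies to every adaptive choice of batch sizes.

**Lemma 2.** *Under Assumption A, fix $s\ge1$, $\varepsilon\in(0,\varepsilon_0]$ and $M\ge1$. There are $\gamma,c,K>0$ such that, for every $s$-batch procedure, every $k$ and every $b\ge1$, on the event $\{\Delta(x_k)\le\gamma\}$,*
$$\frac{E_k[N_k\wedge Ku_s]}{Mb}+\frac{P_k(V_k\le f^*-\gamma)}{c\,\phi_\varepsilon(b)}\ge1.\tag{5}$$
*Here $u_s$ is formed from $b$ and $\varepsilon$ as in Section 2.2.*

Say that a screening iteration *fails* if it ends with the sample mean at $x_k$ below $\ell_k$.

**Lemma 3.** *Under Assumption B, Algorithm 1 has the following properties for every search rule.*

*(i) Maintenance uses $O((\log k)^{2d+4})$ replications up to iteration $k$.*

*(ii) There is a deterministic nonincreasing sequence $\delta_k=O(\lambda_k^{-\alpha})$ such that, w.p.1, at the end of every sufficiently late iteration $k$, all reference means have error at most $\delta_k$ and*
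$$|\hat f_k-f(x_k)|\le\delta_k,\qquad|\hat v_k-f_k^*|\le\delta_k.\tag{6}$$

*(iii) Suppose that $t_k\le(1-\eta_k)\hat\Delta_k+\eta_k^2$ for large $k$, with $\eta_k$ admissible. If w.p.1 only finitely many screening iterations fail, the procedure tracks.*

We can now state the main result.

**Theorem 1** (Composition law). *Let Assumption A hold, let $s\ge1$, and let $b_k\ge1$ be deterministic and nondecreasing. Consider the condition*
$$\sum_{k=1}^\infty\frac{b_k}{\Psi_\varepsilon^{\circ s}(b_k)}<\infty\qquad\text{for every }\varepsilon\in(0,\varepsilon_0].\tag{7}$$

*(i) If (7) fails, every $s$-batch procedure has $\liminf V_k<f^*$, w.p.1 on the event that its search concentrates and $W_k=O(kb_k)$.*

*(ii) If (7) and Assumption B hold, there is a sequence $\varepsilon_k$, not depending on $f$, for which the tail-driven allocation tracks and has $W_k=O(kb_k)$ w.p.1, under every search rule.*

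Concentrating search rules exist for every $f$. Under Assumptions A and B, condition (7) is therefore necessary and sufficient for a guarantee that covers all search rules. It becomes explicit for the two standard types of tail.

**Corollary 1.** *(i) If $Ee^{-\kappa\xi}<\infty$ for some $\kappa>0$, then (7) is equivalent to $b_k/L_s(k)\to\infty$.*

*(ii) If $P(\xi\le-t)\asymp t^{-p}$ as $t\to\infty$, with $p>2$, then Assumption A holds and (7) is equivalent to*
$$\sum_k b_k^{\,1-p^s}<\infty .$$
*If this series diverges, every $s$-batch procedure has $\liminf V_k=-\infty$ w.p.1 on $\{W_k=O(kb_k)\}$, whether or not its search concentrates.*

We turn to the constant in the Gaussian case. Fix $\varepsilon>0$ and put
$$I_k=\frac{(\Delta(x_k)+\varepsilon)^2}{2\sigma^2(x_k)} .$$
Let $Q_k$ be the conditional law of iteration $k$, given $\mathcal F_k$, when the mean at $x_k$ is replaced by $f^*-\varepsilon$. An *alarm* $\mathcal A_k$ is any event determined by the history at the end of iteration $k$. The next lemma uses a change of measure in the manner of Lai and Robbins (1985).

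**Lemma 4.** *Let the noise be Gaussian. For any $s$-batch procedure and any alarms, put $J_k=\mathbf 1\{Q_k(\mathcal A_k)\ge2^{-s}\}$. Then, w.p.1 on the event that only finitely many alarms occur,*
$$W_k\ge L_s(k)\Big(\sum_{i\le k}\frac{J_i}{I_i}-o(k)\Big).$$

**Theorem 2** (Gaussian budget). *Let the noise be Gaussian and let $s\ge1$.*

*(i) For every $s$-batch procedure and every $\varepsilon>0$, w.p.1 on $\{\liminf V_k>f^*-\varepsilon\}$,*
$$W_k\ge(1-o(1))\,L_s(k)\sum_{i\le k}\frac{2\sigma^2(x_i)}{(f(x_i)-f^*+\varepsilon)^2}.$$

*(ii) Under Assumption B, for every search rule and every admissible $\eta_k$, the gap-driven allocation tracks and satisfies, w.p.1,*
$$W_k\le(1+o(1))\,L_s(k)\sum_{i\le k}\frac{2\sigma^2(x_i)}{(f(x_i)-f_i^*+\eta_i^2)^2}.$$

**Corollary 2** (Exact constant). *Let the noise be Gaussian and let Assumption B hold. Suppose that the $x_i$ are drawn independently from a law $\mu$ whose density is bounded away from zero. Put*
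$$H=\int\frac{2\sigma^2(x)}{\Delta(x)^2}\,\mu(dx)\in(0,\infty].$$
*Every $s$-batch procedure that uses this search and tracks has $\liminf W_k/(kL_s(k))\ge H$ w.p.1. The gap-driven allocation tracks and has $W_k/(kL_s(k))\to H$ w.p.1.*

The union bound used by Pedrielli et al. (2020) does not depend on the objective, which their Assumption 8 only requires to be bounded with a unique minimizer. If a guarantee of this uniform kind is retained, changing the reporting rule does not avoid the lower bound.

**Corollary 3** (Arbitrary reporting rules). *Let the noise be Gaussian. Let the design be deterministic, with empirical measures converging weakly to $\mu$. Suppose that an $s$-batch procedure reports $\hat X_k\in\{x_1,\dots,x_k\}$ by any rule, and that for every $\delta>0$,*
$$\sup_g P_g\Big(g(\hat X_k)>\min_{i\le k}g(x_i)+\delta\Big)\to0,\tag{8}$$
*where $g$ ranges over bounded objectives with a unique minimizer. Suppose also that $f(\hat X_k)\to f^*$ w.p.1 under the continuous objective $f$. Then, under $f$,*
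$$P\big(W_k\ge h\,kL_s(k)\big)\to1\qquad\text{for every }h<\int_{\{\Delta>0\}}\frac{2\sigma^2}{\Delta^2}\,d\mu .$$

Finally, the savings require a first batch that grows and occasional iterations that are unusually expensive. The design of eTSSO excludes both.

**Proposition 1.** *(i) Let the noise be Gaussian. For every $s$-batch procedure, w.p.1 on the event that $\liminf V_k\ge f^*$ and $\rho(\gamma)>0$ for all $\gamma>0$,*
$$\max_{i\le k}B_i/\log k\to\infty .$$
*If $B_k$ is nondecreasing, then $W_k/(k\log k)\to\infty$ on this event.*

*(ii) Let Assumption A hold and let $s\ge2$. If the first batch never gives $x_k$ more than a fixed number $r_{\min}$ of replications, Theorem 1(i) holds with $s-1$ in place of $s$ in (7).*

## 5 Budget Comparison

This section evaluates the results in examples. It reports no simulation experiments.

### 5.1 Impact of the number of batches

Table 1 lists the critical order of $W_k/k$ for tracking a Hölder objective under every search rule. In each cell, the listed order itself is insufficient. In the Gaussian row, any nondecreasing sequence of larger order suffices. In the Student rows, an extra factor $\log k$ suffices.

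**Table 1.** Critical average budget per iteration.

| Standardized noise | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| Gaussian | $\log k$ | $\log\log k$ | $\log\log\log k$ |
| Student, 5 degrees of freedom | $k^{1/4}$ | $k^{1/24}$ | $k^{1/124}$ |
| Student, 3 degrees of freedom | $k^{1/2}$ | $k^{1/8}$ | $k^{1/26}$ |

A second stage thus replaces the Gaussian average budget by its logarithm. Under a power tail, it divides the exponent by $p+1$.

### 5.2 Impact of the dimension

Consider uniform random search, Gaussian noise, and a Hölder objective with $\Delta(x)\asymp\|x-x^*\|^2$. Then $H<\infty$ exactly when $\int_0^1r^{d-5}\,dr<\infty$, that is, when $d\ge5$. In these dimensions, the optimal two-batch budget is $(H+o(1))\,k\log\log k$.

For $d\le4$, no constant multiple of $k\log\log k$ suffices, although any multiplier that increases to infinity does. A constant multiple is enough in high dimension because few design points are nearly optimal. This is consistent with Theorem 1(i), since uniform search does not concentrate here.

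## 6 Conclusions

For Hölder objectives and a known, regular noise law with finite variance, we have characterized the budgets that let the lowest sample mean track the best design point under every search rule, using $s$ batches per iteration. For Gaussian noise, two batches reduce the $\log k$ replication threshold in the analysis of eTSSO to $\log\log k$, and no further. For random search from a density bounded away from zero, we also obtain the best constant.

The results are asymptotic and concern a report made after every iteration. Algorithm 1 shows that the lower bounds are sharp, but its maintenance cost would dominate at practical budgets. Open questions include the sharp constant when variances must be estimated, the effect of common random numbers, and a number of batches that grows with $k$.

## References

Agarwal, A., S. Agarwal, S. Assadi, and S. Khanna. 2017. "Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons". *Conference on Learning Theory*, PMLR 65: 39–75.

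Andradóttir, S., and A. A. Prudius. 2010. "Adaptive random search for continuous simulation optimization". *Naval Research Logistics* 57 (6): 583–604.

Baum, L. E., and M. Katz. 1965. "Convergence rates in the law of large numbers". *Transactions of the American Mathematical Society* 120: 108–123.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation budget allocation for further enhancing the efficiency of ordinal optimization". *Discrete Event Dynamic Systems* 10 (3): 251–270.

Chia, Y. L., and P. W. Glynn. 2013. "Limit theorems for simulation-based optimization via random search". *ACM Transactions on Modeling and Computer Simulation* 23 (3).

Dembo, A., and O. Zeitouni. 1998. *Large Deviations Techniques and Applications*. 2nd ed. Springer.

Fuk, D. K., and S. V. Nagaev. 1971. "Probability inequalities for sums of independent random variables". *Theory of Probability and Its Applications* 16 (4): 643–660.

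Goyal, N., and M. Saks. 2010. "Rounds vs. queries tradeoff in noisy computation". *Theory of Computing* 6: 113–134.

Hall, P., and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Hsu, P. L., and H. Robbins. 1947. "Complete convergence and the law of large numbers". *Proceedings of the National Academy of Sciences* 33 (2): 25–31.

Kiatsupaibul, S., R. L. Smith, and Z. B. Zabinsky. 2018. "Single observation adaptive search for continuous simulation optimization". *Operations Research* 66 (6): 1713–1727.

Lai, T. L., and H. Robbins. 1985. "Asymptotically efficient adaptive allocation rules". *Advances in Applied Mathematics* 6 (1): 4–22.

Li, Z., W. Fan, and L. J. Hong. 2025. "The (surprising) sample optimality of greedy procedures for large-scale ranking and selection". *Management Science*. arXiv:2303.02951.

Lorden, G. 1983. "Asymptotic efficiency of three-stage hypothesis tests". *Annals of Statistics* 11 (1): 129–140.

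Meng, Q., S. Wang, and S. H. Ng. 2022. "Combined global and local search for optimization with Gaussian process models". *INFORMS Journal on Computing* 34 (1): 622–637.

Pedrielli, G., S. Wang, and S. H. Ng. 2020. "An extended two-stage sequential optimization approach: properties and performance". *European Journal of Operational Research*. doi:10.1016/j.ejor.2020.04.045.

Quan, N., J. Yin, S. H. Ng, and L. H. Lee. 2013. "Simulation optimization via kriging: a sequential search using expected improvement with computing budget constraints". *IIE Transactions* 45 (7): 763–780.

Wang, S., J. Xia, H. Wang, and S. H. Ng. 2026. "Principled design of expected improvement for continuous simulation optimization". arXiv:2610.18434.

Xing, Y., and G. Fellouris. 2023. "Signal recovery with multistage tests and without sparsity constraints". *IEEE Transactions on Information Theory* 69 (11).

Zhou, Z., and J. C. Spall. 2026. "Blind random search with noisy measurements: almost sure convergence and convergence rates". arXiv:2610.33302.

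## APPENDIX: Proofs

We realize the simulator by attaching to each index $i$ its own sequence of standardized errors, independent of $\mathcal F_i$ and used in order.

We use three martingale facts. The first two are classical (Hall and Heyde, 1980). In each, the event $A_k$ or the variable $Y_k$ is $\mathcal F_{k+1}$-measurable.

**(M1)** W.p.1, infinitely many $A_k$ occur if and only if $\sum_kP_k(A_k)=\infty$.

**(M2)** If $a_k\uparrow\infty$ is deterministic and $\sum_kEY_k^2/a_k^2<\infty$, then $\sum_{i\le k}(Y_i-E_iY_i)=o(a_k)$ w.p.1.

**(M3)** If $0\le Y_i\le R$, then
$$P\Big(\sum_{i\le k}E_iY_i\ge2\sum_{i\le k}Y_i+2Rt\Big)\le e^{-t}.$$

For (M3), the bound $e^{-y}\le1-y/2$ on $[0,1]$ shows that $\exp\{\sum_{i\le k}(E_iY_i/2-Y_i)/R\}$ has mean at most one. Markov's inequality gives the claim.

### Proof of Lemma 1

Write $Z=-\xi$, and let $S_n$ be the partial sums of independent copies $Z_j$. Take $\varepsilon'=\varepsilon/(4M)$. Since $q_{\varepsilon'}(n)\ge P(Z\ge\varepsilon_0)^n>0$, finitely many values of $n$ can be absorbed into $C$. We may therefore assume that $n$ is large.

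Suppose first that $m\le n\le Mm$. Chebyshev's inequality gives
$$q_{\varepsilon'}(n)\ge q_\varepsilon(m)\,P(S_{n-m}\ge-\varepsilon m/2)\ge q_\varepsilon(m)\Big(1-\frac{4M^2}{\varepsilon^2n}\Big)\ge\tfrac12q_\varepsilon(m).$$

Now suppose that $m>n$, and put $a=\varepsilon n/2$. Since $S_m/m=E[S_n/n\mid S_m]$, the inequalities of Markov and Jensen give
$$q_\varepsilon(m)\le\frac2\varepsilon E\Big(\frac{S_m}m-\frac\varepsilon2\Big)_+\le\frac{E(S_n-a)_+}{a}.$$
Let $\tau$ be the first $j$ with $S_j\ge a$. Then
$$(S_n-a)_+\le\mathbf 1\{\tau\le n\}\big(a+|S_n-S_\tau|\big)+\sum_{j\le n}Z_j\mathbf 1\{Z_j\ge a\}.$$
On $\{\tau\le n\}$, the conditional mean of $|S_n-S_\tau|$ given $\tau$ is at most $\sqrt n\le a$. Assumption A therefore yields
$$q_\varepsilon(m)\le2P(\tau\le n)+C_0\,nP(Z\ge a).$$

For large $n$, Chebyshev's inequality gives $nP(Z\ge a)\le1/4$, and $P(S_j\ge-a/2)\ge3/4$ for all $j\le n$. Conditioning at $\tau$ shows that
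$$q_{\varepsilon/4}(n)=P(S_n\ge a/2)\ge\tfrac34P(\tau\le n).$$
Next consider the $n$ disjoint events that $Z_j\ge a$, all other terms are below $a$, and the other terms sum to at least $-a/2$. They give
$$q_{\varepsilon/4}(n)\ge\tfrac12\,nP(Z\ge\varepsilon n/2).\tag{9}$$
Hence $q_\varepsilon(m)\le(3+2C_0)q_{\varepsilon/4}(n)\le(3+2C_0)q_{\varepsilon'}(n)$. ∎

### Proof of Lemma 2

Set $M_1=M$. For $j=1,\dots,s$, apply Lemma 1 to $(\varepsilon,M_j)$ to obtain $(\varepsilon'_j,C_j)$, and set $M_{j+1}=C_jM_j$. Put $\varepsilon'=\min_j\varepsilon'_j$ and $U_j=M_ju_j$. The sequence $U_j$ is nondecreasing.

If $1\le n\le U_j$, then $n\le M_jm$ for every $m\ge u_j$. Therefore
$$q_{\varepsilon'}(n)\ge\frac{\pi_\varepsilon(u_j)}{C_j}=\frac{U_j}{U_{j+1}}.\tag{10}$$

Call batch $j$ of iteration $k$ *short* if it gives $x_k$ at most $U_j$ replications. Call it *low* if its standardized errors at $x_k$ sum to at most $-\varepsilon'$ times their number. A batch with no replication at $x_k$ is both short and low.

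Let $A_j$ be the event that the first $j$ batches are all short and low, with $A_0$ the sure event. Let $G_j$ be the event that $A_{j-1}$ occurs and batch $j$ is not short. Each batch is fixed before its errors are seen, so (10) gives
$$U_{j+1}P_k(A_j)\ge U_jP_k(A_{j-1})-U_jP_k(G_j).$$
Summing over $j$, we obtain
$$U_{s+1}P_k(A_s)+\sum_{j=1}^sU_jP_k(G_j)\ge U_1P_k(A_0)=Mb.\tag{11}$$

The events $G_j$ are disjoint, and $N_k\wedge U_s\ge U_j$ on $G_j$. So the sum in (11) is at most $E_k[N_k\wedge U_s]$.

On $A_s$, the sample mean at $x_k$ is at most $f(x_k)-\sigma_-\varepsilon'$. Put $\gamma=\sigma_-\varepsilon'/2$. If $\Delta(x_k)\le\gamma$, then $A_s$ implies $V_k\le f^*-\gamma$.

Finally, $U_{s+1}=M_{s+1}b/\phi_\varepsilon(b)$. Dividing (11) by $Mb$ gives (5) with $K=M_s$ and $c=M/M_{s+1}$. ∎

### Proof of Lemma 3

(i) While $\lambda_k=\lambda$, there are at most $(2\lambda)^d+\lambda\le2(2\lambda)^d$ reference points. Each has received at most $\lambda^{d+4}$ maintenance replications in total.

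(ii) The set of reference points and the value of $\lambda_k$ change only in maintenance iterations. Hence every reference point has at least $\lambda_k^{d+4}$ replications at the end of iteration $k$.

Let $\mathcal R_\lambda$ be the set of indices of reference points at the last iteration with $\lambda_k=\lambda$. The event $\{i\in\mathcal R_\lambda\}$ depends only on $x_1,\dots,x_i$, so it is independent of the errors attached to $i$. The running averages $\bar\xi_i(n)$ of those errors form a reverse martingale. Doob's inequality gives
$$P\Big(\sup_{n\ge\lambda^{d+4}}|\bar\xi_i(n)|>1/\lambda\Big)\le\lambda^{-d-2}.$$
The probability that this event occurs for some $i\in\mathcal R_\lambda$ is thus at most $2^{d+1}\lambda^{-2}$, which is summable in $\lambda$. So w.p.1 all reference means eventually have error at most $\sigma_+/\lambda_k$.

Every design point is within $\sqrt d/\lambda_k$ of the oldest point in its cube. If $C_f$ is the Hölder constant, (ii) follows with
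$$\delta_k=\sigma_+/\lambda_k+C_f(\sqrt d/\lambda_k)^\alpha .$$

(iii) Admissibility gives $\delta_k=o(\eta_k^3)$. Suppose that $x_i$ is not a reference point at iteration $k\ge i$. It has then not been simulated since iteration $i$. If $i$ is large, that iteration did not fail, so the sample mean at $x_i$ is at least
$$\hat f_i-t_i\ge\eta_i\hat f_i+(1-\eta_i)\hat v_i-\eta_i^2\ge f_i^*+\eta_i\big(f(x_i)-f_i^*\big)-\delta_i-\eta_i^2.\tag{12}$$

The smallest index of a non-reference point tends to infinity with $k$, and $f_k^*$ converges. Thus (12) and (ii) give $\liminf(V_k-f_k^*)\ge0$. Since also $V_k\le\hat v_k\le f_k^*+\delta_k$, the first limit in (1) follows.

Now let $X_k^*=x_i$. If $x_i$ is a reference point, then $f(x_i)\le f_k^*+2\delta_k$. Otherwise, combine (12) with $V_k\le f_i^*+\delta_i$ to get
$$f(x_i)-f_i^*\le\eta_i+2\delta_i/\eta_i .$$
In this case $i\to\infty$ as $k\to\infty$, so the right side and $f_i^*-f_k^*$ both tend to zero. This proves the second limit. ∎

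In the upper-bound proofs, $\Gamma_k$ denotes the event that $k$ is a screening iteration and (6) holds. Reference points are not simulated during screening, so $\Gamma_k\in\mathcal F_k$. By Lemma 3(ii), w.p.1 this event occurs at all but finitely many screening iterations.

### Proof of Theorem 1

**(i)** Fix $\varepsilon$ with $\sum_k\phi_\varepsilon(b_k)=\infty$. Fix an integer $C\ge1$ and a rational $\rho_0\in(0,1/2)$. Apply Lemma 2 with $M=6C/\rho_0$ to obtain $\gamma,c,K$. By a countable union over $C$ and $\rho_0$, it suffices to prove the following.

*Claim.* W.p.1 on the event that $\rho(\gamma)>2\rho_0$ and $W_k\le Ckb_k$ for all large $k$, we have $V_k\le f^*-\gamma$ infinitely often.

The terms $\phi_\varepsilon(b_k)$ are nonincreasing, so Cauchy condensation gives $\sum_m2^m\phi_\varepsilon(b_{2^m})=\infty$. The sum still diverges when restricted to
$$\mathcal M=\{m\ge1:\ 2^m\phi_\varepsilon(b_{2^m})\ge m^{-2}\}.$$

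For $m\in\mathcal M$, take $b=b_{2^m}$ and put $R_m=Ku_s$. The bound $\pi_\varepsilon(u)\le1/(\varepsilon^2u)$ gives
$$\varepsilon^2u_s^2\le u_{s+1}=b/\phi_\varepsilon(b)\le m^22^mb .$$
Hence $mR_m=o(2^mb)$. Apply (M3) with $t=m$, and then the Borel–Cantelli lemma. On the event in the claim, w.p.1 for all large $m\in\mathcal M$,
$$\sum_{i\le2^m}E_i[N_i\wedge R_m]\le2W_{2^m}+2mR_m\le3C\,2^mb .$$

For large $m$, at least $\rho_02^m$ indices $i\in(\rho_02^m,2^m]$ have $\Delta(x_i)\le\gamma$. Sum (5) over these indices, always with $b=b_{2^m}$. The cost terms contribute at most $3C2^m/M=\rho_02^{m-1}$. Consequently,
$$\sum_{\rho_02^m<i\le2^m}P_i(V_i\le f^*-\gamma)\ge c\rho_0\,2^{m-1}\phi_\varepsilon(b_{2^m}).$$

Each $i$ belongs to at most $1+\log_2(1/\rho_0)$ of these intervals. Summing over $m\in\mathcal M$ gives $\sum_iP_i(V_i\le f^*-\gamma)=\infty$. The claim follows from (M1).

**(ii)** *Choice of $\varepsilon_k$.* Since $\phi_\varepsilon$ is positive and nonincreasing, (7) implies $b_k\to\infty$. Choose $k_1<k_2<\cdots$ such that
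$$\sum_{k\ge k_m}\phi_{\varepsilon_0/m}(b_k)\le2^{-m},$$
and such that, for all $k\ge k_m$,
$$(\varepsilon_0/m)^2b_k\ge1,\qquad 3\sigma_+\varepsilon_0/m\ge(\log\lambda_k)^{-2}.$$
Set $\varepsilon_k=\varepsilon_0/m$ for $k_m\le k<k_{m+1}$, and $\varepsilon_k=\varepsilon_0$ for $k<k_1$. Then $\sum_k\phi_{\varepsilon_k}(b_k)<\infty$. The sequence $\eta_k=\min\{1,\sqrt{t_k}\}$ is admissible, and $t_k=\eta_k^2$ for large $k$.

Fix a large $k$ and work on $\Gamma_k$. Write $b=b_k$ and $\varepsilon=\varepsilon_k$. Then $\varepsilon^2b\ge1$ and
$$f(x_k)-\ell_k\ge t_k-\delta_k\ge2\sigma_+\varepsilon .$$

*Failure probability.* Let $A_j$ be the event that batch $j$ is run and $D_j>0$, with $A_0$ the sure event. Batch $j$ is run exactly on $A_{j-1}$, and failure is the event $A_s$.

If the standardized errors of batch $j$ average more than $-\varepsilon$, then (3) gives $D_j\le D_{j-1}-n_j\sigma_+\varepsilon\le0$. Since $n_j\ge\tilde u_j$, it follows that
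$$P_k(A_j)\le\pi_\varepsilon(\tilde u_j)\,P_k(A_{j-1}).$$

If $u_s\le k^{2/3}b$, this gives $P_k(A_{j-1})\le b/u_j$ for all $j\le s+1$. Otherwise, let $j_0\le s$ be the first index with $u_{j_0}>k^{2/3}b$. The same bound holds for $j\le j_0$, so $P_k(A_{j_0-1})\le k^{-2/3}$ and
$$P_k(A_{j_0})\le k^{-2/3}\,\pi_\varepsilon(k^{2/3}b)\le k^{-4/3}.$$
The events $A_j$ decrease. In both cases, therefore,
$$P_k(A_{j-1})\le b/\tilde u_j\quad(1\le j\le s),\qquad P_k(A_s)\le\phi_\varepsilon(b)+k^{-4/3}.\tag{13}$$
The last bound is summable in $k$. So w.p.1 only finitely many screenings fail, and Lemma 3(iii) gives tracking.

*Cost.* Set $n_j=0$ if batch $j$ is not run. Let $T_j$ be the sum of the standardized errors in the first $j$ batches, with $T_0=0$. Since $f(x_k)\ge\ell_k$, we have $D_j\le\sigma_+|T_j|$. Hence
$$n_j\le2\tilde u_j\mathbf 1_{A_{j-1}}+\sqrt b\,|T_{j-1}| .$$

Put $e_j=E_k(n_1+\dots+n_j)$, with $e_0=0$. Whenever $e_j$ is finite, orthogonality of the batch sums gives $E_kT_j^2=e_j$. By (13),
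$$e_j\le e_{j-1}+2b+\sqrt{b\,e_{j-1}},\qquad E_kn_j^2\le8b\tilde u_j+2b\,e_{j-1}.$$
Induction gives $E_kN_k\le C'b_k$ and $E_kN_k^2\le C'k^{2/3}b_k^2$, where $C'$ depends only on $s$.

Apply (M2), from a fixed large index onward, to $Y_k=\mathbf 1_{\Gamma_k}N_k$ with $a_k=kb_k$. Together with Lemma 3(i), this gives $W_k\le(C'+o(1))kb_k$ w.p.1. ∎

### Proof of Corollary 1

(i) Cramér's theorem for half-lines (Dembo and Zeitouni, 1998, Section 2.2) states that
$$-\frac1n\log q_\varepsilon(n)\to I(\varepsilon):=\sup_{\kappa\ge0}\big\{\kappa\varepsilon-\log Ee^{-\kappa\xi}\big\}.$$
The exponential moment and the zero mean give $I(\varepsilon)>0$. The choice of $\varepsilon_0$ gives $I(\varepsilon_0)<\infty$. Since $I$ is convex and $I(0)=0$, we have $I(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

It follows that $\log\Psi_\varepsilon(u)\sim I(\varepsilon)u$. Taking logarithms $s$ times gives
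$$L_s\big(1/\phi_\varepsilon(b)\big)\sim I(\varepsilon)\,b\qquad(b\to\infty).$$

If (7) holds, then $b_k\to\infty$, and monotonicity gives $\phi_\varepsilon(b_k)\le1/k$ for large $k$. Hence $\liminf b_k/L_s(k)\ge1/I(\varepsilon)$ for every small $\varepsilon$, and so $b_k/L_s(k)\to\infty$.

Conversely, suppose that $b_k/L_s(k)\to\infty$. For large $k$ we then have $L_s(1/\phi_\varepsilon(b_k))>2L_s(k)\ge L_s(k^2)$. Thus $\phi_\varepsilon(b_k)\le k^{-2}$, and (7) holds.

(ii) Integrating the tail gives Assumption A. In the notation of Lemma 1, the inequality of Fuk and Nagaev (1971) states that, for mean $0$, variance $1$ and $x,y>0$,
$$P(S_n\ge x)\le nP(Z>y)+\big(en/(xy)\big)^{x/y}.$$
Taking $x=\varepsilon n$ and $y=x/p$ gives $q_\varepsilon(n)=O(n^{1-p})$. Any $\varepsilon_0>0$ is allowed here, so (9) gives the matching lower bound for every $\varepsilon>0$. Hence
$$q_\varepsilon(n)\asymp n^{1-p},\qquad\Psi_\varepsilon(u)\asymp u^p,\qquad\phi_\varepsilon(b)\asymp b^{1-p^s}.$$
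This proves the equivalence.

The first estimate also shows that the inequality of Lemma 1 holds for any prescribed $\varepsilon'>0$, with a suitable $C$. So $\gamma$ in Lemma 2 can be made arbitrarily large. For $\gamma\ge\max\Delta$ we have $\rho(\gamma)=1$ under every search rule. The claim in the proof of Theorem 1(i) now gives $\liminf V_k=-\infty$. ∎

### Proof of Lemma 4

Fix $\theta\in(0,1)$. The numbers $I_k$ are bounded above and away from zero.

*Change of measure.* Suppose that an event $G$ depends on the outputs at $x_k$ only through the first $n\le w/I_k$ of them. All other sources of randomness are independent of these outputs and have the same law under $P_k$ and $Q_k$. The two means of their sum differ by $\sqrt{2nI_k}\le\sqrt{2w}$ standard deviations. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
$$P_k(G)\ge\Phi\big(\Phi^{-1}(Q_k(G))-\sqrt{2w}\big).$$
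For all $w$ above a constant depending only on $s$ and $\theta$, it follows that
$$Q_k(G)\ge2^{-s}/s\quad\Longrightarrow\quad P_k(G)\ge e^{-(1+\theta)w}.\tag{14}$$

*One iteration.* Put $w_j=(1-\theta)L_{s+1-j}(k)$ for $1\le j\le s$, and let $Y_k=N_k\wedge(L_1(k)/I_k)$. We show that, for all large $k$, on $\{J_k=1\}$,
$$E_kY_k\ge w_1/I_k\qquad\text{or}\qquad P_k(\mathcal A_k)\ge1/k.\tag{15}$$

Let $N_{k,j}$ be the number of replications at $x_k$ after $j$ batches. The count $N_{k,1}$ is $\mathcal F_k$-measurable. If $I_kN_{k,1}>w_1$, the first alternative holds.

Otherwise, $\mathcal A_k$ is covered by the events
$$G_j=\{I_kN_{k,l}\le w_l\text{ for all }l\le j\}\cap\{I_kN_{k,j+1}>w_{j+1}\},\qquad1\le j<s,$$
$$G_s=\{I_kN_{k,l}\le w_l\text{ for all }l\le s\}\cap\mathcal A_k .$$
One of them, say $G_j$, has $Q_k$-probability at least $2^{-s}/s$. Each batch is chosen before its outputs are seen, so $G_j$ depends on at most the first $w_j/I_k$ outputs at $x_k$. By (14),
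$$P_k(G_j)\ge L_{s-j}(k)^{-(1-\theta^2)}.$$

If $j=s$, this gives the second alternative in (15). If $j<s$, then for large $k$,
$$I_kE_kY_k\ge w_{j+1}P_k(G_j)\ge(1-\theta)L_{s-j}(k)^{\theta^2}\ge(1-\theta)L_s(k)=w_1 .$$
This proves (15).

*Summation.* On the event that finitely many alarms occur, (M1) gives $\sum_kP_k(\mathcal A_k)<\infty$. The indices satisfying the second alternative then have summable reciprocals, so they have density zero.

Since $Y_k=O(\log k)$, (M2) gives $W_k\ge\sum_{i\le k}E_iY_i-o(k)$. Also, $L_s(i)/L_s(k)\to1$ uniformly for $k/\log k\le i\le k$. Therefore
$$W_k\ge L_s(k)\Big((1-\theta)\sum_{i\le k}\frac{J_i}{I_i}-o(k)\Big).$$
The sum is $O(k)$. Letting $\theta\downarrow0$ along a sequence completes the proof. ∎

### Proof of Theorem 2

(i) Take $\mathcal A_k=\{V_k\le f^*-\varepsilon\}$. Under $Q_k$, each batch has a nonpositive error sum at $x_k$ with conditional probability at least $1/2$. If all $s$ batches do, then $\mathcal A_k$ occurs. Hence $J_k=1$ for all $k$. Since $\sum_{i\le k}1/I_i\asymp k$, Lemma 4 gives the bound.

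(ii) Fix a large $k$ and work on $\Gamma_k$. We have $t_k\ge\eta_k^2$ and $\delta_k=o(\eta_k^3)$. Hence $f(x_k)>\ell_k$ and
$$(1+\eta_k)\big(f(x_k)-\ell_k\big)^2\ge(1+\eta_k)(t_k-\delta_k)^2\ge(1+\eta_k/2)\,t_k^2 .$$
The sizes $\nu_j$ are $\mathcal F_k$-measurable. By (4) and the Gaussian tail bound, the mean of the first $\nu_j$ outputs falls below $\ell_k$ with conditional probability at most
$$\exp\{-(1+\eta_k/2)L_{s+1-j}(k)\}.\tag{16}$$

For $j=s$, this equals $k^{-1-\eta_k/2}$. It is summable because $\eta_k\log k\ge4\log\log k$ for large $k$. Thus w.p.1 only finitely many screenings fail, and Lemma 3(iii) gives tracking.

For $j<s$, the bound (16) is at most $1/L_{s-j}(k)$. Therefore
$$E_kN_k\le\nu_1+\sum_{j=1}^{s-1}\frac{\nu_{j+1}}{L_{s-j}(k)}\le(1+\eta_k)\frac{2\sigma^2(x_k)}{t_k^2}\big(L_s(k)+s-1\big)+s .$$
By (6), $t_k$ is bounded above. Since $2\delta_k\le\eta_k^3$, (6) also gives
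$$t_k\ge(1-\eta_k)\big(f(x_k)-f_k^*+\eta_k^2\big).$$
Hence, uniformly on $\Gamma_k$,
$$E_kN_k\le(1+o(1))\,\frac{2\sigma^2(x_k)\,L_s(k)}{(f(x_k)-f_k^*+\eta_k^2)^2}.$$

In screening iterations, $N_k\le\nu_s=O((\log k)^2)$. By (M2), replacing the counts by their conditional means changes their total by $o(k)$. Maintenance also costs $o(k)$. Both terms are negligible, because the sum in the theorem is at least a constant times $k$. ∎

### Proof of Corollary 2

By Theorem 2(i) and the strong law of large numbers, a tracking procedure satisfies, w.p.1,
$$\liminf\frac{W_k}{kL_s(k)}\ge\int\frac{2\sigma^2}{(\Delta+\varepsilon)^2}\,d\mu\qquad\text{for every rational }\varepsilon>0 .$$
Monotone convergence gives the lower bound $H$.

For the upper bound, we may assume that $H<\infty$. Assumption B and the lower bound on the density give, for some $c>0$,
$$P(f_i^*-f^*>\eta_i^2)\le\exp(-c\,i\,\eta_i^{2d/\alpha}).$$
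This is summable. Hence w.p.1 we have $f(x_i)-f_i^*+\eta_i^2\ge\Delta(x_i)$ for all large $i$. Theorem 2(ii) and the strong law give $\limsup W_k/(kL_s(k))\le H$. ∎

### Proof of Corollary 3

Fix $\varepsilon,\gamma>0$. Let $\mathcal A_k=\{\hat X_k=x_k\}$ if $\Delta(x_k)>\gamma$, and let $\mathcal A_k$ be empty otherwise. Under $f$, w.p.1 only finitely many alarms occur.

Let $g_k$ agree with $f$ except that $g_k(x_k)=f^*-\varepsilon$. This function is bounded and has a unique minimizer. The history $\mathcal F_k$ has the same law under $f$ and $g_k$, because $x_k$ has not yet been simulated. By (8) with $\delta=\varepsilon/2$,
$$E\big[Q_k(\hat X_k\ne x_k)\big]=P_{g_k}(\hat X_k\ne x_k)\to0 .$$
Markov's inequality then gives $E\,|J_k-\mathbf 1\{\Delta(x_k)>\gamma\}|\to0$.

Lemma 4 and weak convergence of the design now yield
$$\frac{W_k}{kL_s(k)}\ge\int_{\{\Delta>\gamma\}}\frac{2\sigma^2}{(\Delta+\varepsilon)^2}\,d\mu-o_P(1).$$
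Here we use that the integrand, including its indicator, is bounded and lower semicontinuous. For small $\varepsilon$ and $\gamma$, the integral exceeds $h$. ∎

### Proof of Proposition 1

(i) Fix an integer $C\ge1$. Choose $\varepsilon>0$ with $sC\varepsilon^2\le1/2$, and put $\gamma=\sigma_-\varepsilon/2$. For large $k$ and $n\le C\log k$,
$$q_\varepsilon(n)\ge\Phi\big(-\varepsilon\sqrt{C\log k}\big)\ge k^{-C\varepsilon^2}.$$

Consider an iteration $i\le k$ with $\Delta(x_i)\le\gamma$. With conditional probability at least $k^{-C\varepsilon^2}$, each batch either gives $x_i$ more than $C\log k$ replications or has an error sum there of at most $-\varepsilon$ times their number. Hence the event
$$A_{i,k}=\{N_i>C\log k\}\cup\{V_i\le f^*-\gamma\}$$
has $P_i(A_{i,k})\ge k^{-1/2}$.

If $\rho(\gamma)>0$, the sum of these probabilities over $\sqrt k<i\le k$ is eventually at least $\rho(\gamma)\sqrt k/2$. Apply (M3) with $R=1$ and $t=2\log k$, and then the Borel–Cantelli lemma. It follows that, w.p.1 for all large $k$, some $A_{i,k}$ with $\sqrt k<i\le k$ occurs.

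If $\liminf V_k\ge f^*$, the alternative $V_i\le f^*-\gamma$ is eventually excluded. So $\max_{i\le k}B_i>C\log k$ for all large $k$, and $C$ was arbitrary. For nondecreasing budgets, use $W_k\ge(k/2)B_{\lceil k/2\rceil}$.

(ii) Repeat the proof of Lemma 2 for the last $s-1$ batches, taking $A_0$ to be the event that the first batch is low. Since $\varepsilon'\le\varepsilon_0$,
$$P_k(A_0)\ge c_0:=P(\xi\le-\varepsilon_0)^{r_{\min}}>0 .$$
The constant $c_0$ does not depend on $M$. The telescoping sum (11) now gives (5) for $s-1$ batches, with right side $c_0$.

Apply this with $M/c_0$ in place of $M$, and divide by $c_0$. The result is the conclusion of Lemma 2 with $s-1$ in place of $s$. The proof of Theorem 1(i) uses the batch structure only through that conclusion. ∎
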